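\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\refc}{\subseteq_{\cC}}
\newcommand{\down}{{\downarrow}}
\newcommand{\shuf}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{On the limits of least fixed point reduction for partial order
semantics of weak memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bounded model checking inspects finitely many iterations of a concurrent
program, so it is important to know when finitely many are enough. Horn and
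Kroening proved that, in their partial order semantics, refinement between
the least fixed points of two loop-free programs can be decided on a single
iteration of the refining program. They also characterized a relaxed form of
sequential consistency by three memory axioms. This paper determines what
remains of the reduction when executions must satisfy those axioms, with every
acquire reading from a release. For concurrent iteration, refinement becomes
undecidable, already for one fixed program made of two straight-line threads
that access a single flag. Hence no computable unrolling bound exists. The
other three combinations of sequential and concurrent iteration are
PSPACE-complete, Ackermann-complete and undecidable, whereas all four problems
are in NP without the axioms. The main step is a result about words: there is
a binary word $t$ such that it is undecidable, given a finite set of binary
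words, whether every interleaving of one extra letter with copies of $t$ is an
interleaving of words from that set.
\end{abstract}

\section{Introduction}

Symbolic verification of shared memory programs rests on two ingredients. One
is a description of executions as partial orders that obey a few memory
axioms~\cite{AMSS2012,AKT2013}. The other is a bound on how often loops are
unrolled and threads are replicated, since a quantifier-free encoding has room
for only finitely many events. A proof of correctness, as opposed to a search
for bugs, needs a bound that is known to be large enough. This paper studies
whether such bounds exist.

Horn and Kroening~\cite{HK2015} treat both ingredients in one model of
Concurrent Kleene Algebra~\cite{HMSW2011}, built from the labelled partial
orders of Pratt~\cite{P1986} and Gischer~\cite{G1988}. Their \emph{least fixed
point reduction}~\cite[Theorem~2]{HK2015} concerns \emph{elementary} programs,
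which are generated by finitely many finite partial orders. Let $\Join$ be
sequential ($;$) or concurrent ($\parallel$) composition, and let
$\cX^{\Join}$ be the iteration of $\cX$ under $\Join$. For elementary $\cX$
and $\cY$, the refinement $\cX^{\Join}\subseteq\cY^{\Join}$ holds exactly if a
single iteration of $\cX$ is covered by linearly many iterations of $\cY$.
Their second result~\cite[Theorem~3]{HK2015} singles out the partial orders
that satisfy three memory axioms. The reduction, however, is proved before the
axioms are imposed, and so it also counts executions that the memory never
produces. For verification one would like to discard those. Can the reduction
be extended accordingly, perhaps with a larger bound?

Existing results do not answer this. Refinement of pomset expressions is
decidable when there is no concurrent iteration~\cite{BPS2017}, and their
equational theory is decidable when there is no exchange law~\cite{LS2014};
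neither result involves memory axioms. On the negative side, language
equivalence is undecidable for basic parallel processes~\cite{H1993}, even
with two labels~\cite{HKS2009}, and universality is undecidable for flow
expressions~\cite{I1983}. These are the closest results to ours that we know,
but both formalisms have sequential loops, in which the control of a counter
machine can be kept. Linearizability of finite-state objects with unboundedly
many threads is undecidable too~\cite{BEEH2013}, with threads that communicate
through shared state. Undecidability of reachability under C11
release/acquire~\cite{AAAK2019} (see also~\cite{CP2026}) concerns programs
with loops and a different memory model. In $\cX^{\parallel}\subseteq
\cY^{\parallel}$, by contrast, neither side has a sequential loop, and no
thread can branch on a value that it reads.

Such expressions are related to iterated shuffles of \emph{finite} sets of
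words. These have been studied for their membership problem~\cite{WH1984},
for well quasi-orders~\cite{DRV2007}, and as part of Jantzen's SHUF
expressions (see~\cite{FPSV2017}). We know of no earlier undecidability result
for inclusion between SHUF expressions.

We answer the question for all four combinations of iteration operators
(Table~\ref{table:results}). The contributions are these:
\begin{enumerate}
\item We construct a binary word $t$ for which the inclusion
$\tb\shuf t^{\otimes}\subseteq Y^{\otimes}$ is \emph{undecidable}, where the
input $Y$ is a finite set of binary words, $\tb$ is a letter, $\shuf$ is
shuffle and $\otimes$ is iterated shuffle (Theorem~\ref{thm:words}). Without
the letter $\tb$, the inclusion amounts to the membership test
$t\in Y^{\otimes}$.
\item We deduce that, under the memory axioms, refinement of
$\cY^{\parallel}$ by $\cX^{\parallel}$ or $\cX^{;}$ has \emph{no computable
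unrolling bound}, even for a fixed $\cX$ (Theorem~\ref{thm:undecidable}). One
memory location and two labels suffice. This uses the requirement that every
acquire reads from a release. Write coherence alone has the same effect on
$\cX^{\parallel}$ once a single store is placed outside the iteration
(Theorem~\ref{thm:write-only}).
\item We show that refinement of $\cY^{;}$ remains decidable under the axioms.
It is \emph{Ackermann-complete} for $\cX^{\parallel}$
(Theorem~\ref{thm:ackermann}) and \emph{PSPACE-complete} for $\cX^{;}$
(Theorem~\ref{thm:pspace}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Refinement of elementary programs under the memory axioms, for
instances of size $N$. The depth is the least number of iterations of $\cX$
that exposes a violation. Without the axioms, all four problems are in NP, and
the depth is one in the first three rows and linear in the last.}
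\label{table:results}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\toprule
Problem & Complexity & Worst-case depth\\
\midrule
$\cX^{\parallel}\refc\cY^{\parallel}$ & $\Pi^0_1$-complete & no computable bound\\
$\cX^{;}\refc\cY^{\parallel}$ & $\Pi^0_1$-complete & no computable bound\\
$\cX^{;}\refc\cY^{;}$ & PSPACE-complete & $2^{N^{\Theta(1)}}$\\
$\cX^{\parallel}\refc\cY^{;}$ & Ackermann-complete & computable, no primitive recursive bound\\
\bottomrule
\end{tabular}
\end{table}

We begin with the model and the cases in which the reduction survives
(Section~\ref{sec:model}). The construction on words follows
(Section~\ref{sec:words}). We then turn to specifications that are iterated
concurrently (Section~\ref{sec:concurrent}) and sequentially
(Section~\ref{sec:sequential}).

\section{Partial strings and memory axioms}
\label{sec:model}

Definitions~\ref{def:program} and~\ref{def:consistent} are taken
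from~\cite{HK2015}. We identify isomorphic partial strings.

\begin{definition}[Partial strings and programs]
\label{def:program}
A \defn{partial string} $x$ is a finite set of labelled events with a partial
order $\preceq_x$. It is a \defn{string}, or word, if the order is total. The
disjoint union of $x$ and $y$ is $x\parallel y$, and $x;y$ additionally places
all events of $x$ below all events of $y$. We write $x\sqsubseteq y$ if there
is a monotonic, label-preserving bijection from $y$ to $x$. A \defn{program}
is a set of partial strings that is downward closed under $\sqsubseteq$. It is
\defn{elementary} if it is the downward closure $\down G$ of a finite nonempty
set $G$ of \defn{generators}.

For $\Join$ in $\{;,\parallel\}$, let
$\cX\Join\cY=\down\{x\Join y\mid x\in\cX,\ y\in\cY\}$. Let $\cX^{k\cdot\Join}$
be the $k$-fold composition of $\cX$, which for $k=0$ contains only the empty
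partial string. The least fixed point $\cX^{\Join}$ is
$\bigcup_{k\ge0}\cX^{k\cdot\Join}$.
\end{definition}

Elementary programs are given by their generators. We assume that generators
are nonempty, as an empty one does not affect $\cX^{\Join}$. Unfolding the
definition gives two descriptions that we use throughout:
\begin{itemize}
\item $x\in\cY^{\parallel}$ exactly if the events of $x$ can be partitioned so
that each part, with the induced order, belongs to $\cY$;
\item $x\in\cY^{;}$ exactly if $x=y_1;\ldots;y_k$ for some $k\geq0$ and
$y_1,\ldots,y_k\in\cY$.
\end{itemize}

Labels denote loads of a memory location into a register, and stores of a bit
to a memory location. A synchronizing load is an \emph{acquire}, and a
synchronizing store is a \emph{release}. The axioms constrain only these.

\begin{definition}[Consistency]
\label{def:consistent}
A partial string $x$ is \defn{consistent} if there is a function $\rf$ that
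maps each acquire to a release on the same location such that, for all
acquires $l$ and releases $s,s'$ on a common location,
\begin{itemize}
\item $\rf(l)\preceq_x l$ (synchronizes-with),
\item $s\preceq_x s'$ or $s'\preceq_x s$ (write coherence),
\item $\rf(l)\prec_x s$ implies $l\preceq_x s$ (from-read).
\end{itemize}
The set of consistent partial strings is denoted by $\cC$.
\end{definition}

Say that two labels \emph{conflict} if both are synchronizing accesses to the
same location and at least one is a release. The next proposition restates
\cite[Theorem~3]{HK2015} in the form that we need.

\begin{proposition}[Consistency without read-from]
A partial string is consistent exactly if
\begin{itemize}
\item[\textup{(C1)}] any two events with conflicting labels are comparable, and
\item[\textup{(C2)}] every acquire lies above some release on its location.
\end{itemize}
\end{proposition}
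\begin{proof}
Assume the axioms. Then (C2) holds, and releases on one location are
comparable. Given an acquire $l$ and a release $s$ on its location, either
$s\preceq_x\rf(l)\preceq_x l$, or $\rf(l)\prec_x s$ and so $l\preceq_x s$.
Conversely, assume (C1) and (C2), and let $\rf(l)$ be the greatest release
below $l$ on its location. A later release on that location is not below $l$,
so it is above $l$. \qed
\end{proof}

\begin{definition}[Consistent refinement]
We write $\cX\refc\cY$ for $\cX\cap\cC\subseteq\cY$. If
$\cX^{\Join}\refc\cY^{\Join'}$ fails, its \defn{depth} is the least $k$ for
which $\cX^{k\cdot\Join}\refc\cY^{\Join'}$ fails.
\end{definition}

For elementary programs and a given $k$, the latter refinement is decidable by
enumeration. All four problems in Table~\ref{table:results} are therefore in
$\Pi^0_1$, and a computable bound on the depth would make them decidable.

\begin{example}
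Let $\ta$ be an acquire and $\tb$ a release on the same location. Put
$\cX=\down\{\ta,\tb\}$ and $\cY=\down\{\tb,\ \tb;\ta\}$. Then $\cX\refc\cY$,
because $\ta$ on its own is inconsistent. But $\tb;\ta;\ta$ is consistent and
is not in $\cY^{\parallel}$. So $\cX^{\parallel}\refc\cY^{\parallel}$ fails,
with depth three.
\end{example}

In this example, one iteration enables another. If that cannot happen, the
argument of Horn and Kroening still applies.

\begin{proposition}[Surviving reduction]
\label{prop:survives}
Let $\cX$ and $\cY$ be elementary and $(\Join,\Join')\neq(\parallel,;)$.
\begin{enumerate}
\item $\cX^{\Join}\subseteq\cY^{\Join'}$ exactly if every generator of $\cX$
is in $\cY^{\Join'}$.
\item If every generator of $\cX$ satisfies \textup{(C2)}, then
$\cX^{\Join}\refc\cY^{\Join'}$ exactly if $\cX\refc\cY^{\Join'}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The program $\cY^{\Join'}$ is downward closed and closed under $\Join$, which
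gives the first claim. For the second, split a consistent $x\in\cX^{\Join}$
into members of $\cX$. Each inherits (C1) from $x$ and (C2) from its
generator. If $\cX\refc\cY^{\Join'}$, each of them is in $\cY^{\Join'}$, and
hence so is $x$. The converse is immediate. \qed
\end{proof}

The condition in the first claim is in NP: guess the partitions and the
bijections. The remaining inclusion $\cX^{\parallel}\subseteq\cY^{;}$ never
holds. Indeed, if the generators of $\cY$ have at most $\ell$ events, then
\begin{equation}
\label{eq:width}
\text{each event of a member of $\cY^{;}$ is incomparable with fewer than
$\ell$ events,}
\end{equation}
and $\ell+1$ concurrent copies of a generator of $\cX$ violate this.

\section{Iterated shuffles of finite sets}
\label{sec:words}

This section deals with words only. We show that partitioning a word into
scattered pieces from a finite set can simulate a machine. The difficulty is
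that the copies of $t$ may be interleaved arbitrarily, whereas the simulation
needs its input to arrive in uninterrupted blocks. We overcome it with pieces
that remove any two copies of $t$ whose blocks overlap, and that fit nowhere
in a word made of uninterrupted blocks.

\begin{definition}[Tiling]
Let $Y$ be a set of words. A \defn{tiling} of a word $w$ by $Y$ is a partition
of its positions into subwords, not necessarily contiguous, that belong to
$Y$. These subwords are its \defn{tiles}. The \defn{iterated shuffle}
$Y^{\otimes}$ is the set of words that have a tiling by $Y$. We write
$t^{\otimes}$ for $\{t\}^{\otimes}$, and $X\shuf Y$ for the set of
interleavings of a word in $X$ with a word in $Y$.
\end{definition}

\begin{definition}[Prime]
The \defn{height} of a word over $\{\ta,\tb\}$ is its number of $\ta$'s minus
its number of $\tb$'s. A \defn{Dyck word} has height zero and no prefix of
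negative height. A nonempty Dyck word is a \defn{prime} if all its proper
nonempty prefixes have positive height.
\end{definition}

Every Dyck word is a concatenation of primes in a unique way, and we call
these its \emph{prime factors}. For every $K$ there are $K$ distinct primes of
equal length, e.g.\ $\ta(\ta\tb)^j\ta\ta\tb\tb(\ta\tb)^{K-j}\tb$ for
$1\le j\le K$.

\begin{proposition}[Confinement]
\label{prop:confine}
If a Dyck word $w$ is tiled by Dyck words, then every prime factor of a tile
lies within a single prime factor of $w$.
\end{proposition}
\begin{proof}
The height of a prefix of $w$ is the sum of the heights that the tiles have
reached in that prefix, and these are non-negative. At the end of a prime
factor of $w$ the sum is zero, so every summand is zero. \qed
\end{proof}

We next join several short primes into one long prime from which they can be
recovered in only one way. Fix $L\geq4$. A \emph{codeword} is a word
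$\ta m\tb$ where $m$, its \emph{middle}, is a prime of length $L-2$.

\begin{proposition}[Weaving]
\label{prop:weave}
Let $m_1,\ldots,m_R$ be primes of length $L-2$, and let
\[
B=\ta\;m_1\;\ta\tb\;m_2\;\ta\tb\cdots\ta\tb\;m_R\;\tb .
\]
Then $B$ is a prime of length $RL$. It has a tiling by codewords whose $j$-th
tile is $\ta m_j\tb$ and ends before the $(j+2)$-th tile begins. In every
tiling of $B$ by codewords, the middles of the tiles are exactly the displayed
occurrences of $m_1,\ldots,m_R$.
\end{proposition}
\begin{proof}
Between its outer letters $B$ is a Dyck word, so $B$ is prime. For the tiling,
split the $\ta\tb$ after $m_j$ by giving its $\tb$ to tile $j$ and its $\ta$
to tile $j+1$.

Now take any tiling by codewords; it has $R$ tiles. The word $m_j$ occupies
positions $(j-1)L+2$ to $jL-1$, and $B$ has height one just before and just
after it. After a prefix of height one, exactly one tile is open, i.e.\ begun
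but not finished, and that tile has height one. Since its middle is prime, it
has used either $1$ or $L-1$ letters. Every other tile has used $0$ or $L$
letters. Counting modulo $L$, we find that just before $m_j$ there are $j-1$
finished tiles and an open tile that has used one letter. Just after $m_j$
there are $j-1$ finished tiles and an open tile that has used $L-1$ letters.
No tile finishes in between, so the two open tiles are the same, and $m_j$ is
its middle. \qed
\end{proof}

The machines that we simulate have one counter and cannot test it.

\begin{definition}[One-counter net]
A \defn{net} consists of a finite set $Q$ of states, transitions
$\delta\subseteq Q\times\{0,1\}\times\{-1,0,1\}\times Q$, a finite set
$I\subseteq Q\times\mathbb{N}_0$ of initial configurations, and a set
$F\subseteq Q$. The transition $(p,d,e,q)$ reads $d$, adds $e$ to the counter
and moves from $p$ to $q$. A word is \defn{accepted} if it labels a run from
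$I$ to $F\times\{0\}$ on which the counter is never negative.
\end{definition}

Fix a two-counter machine $M$, with distinct initial and halting states, such
that the set of $n$ for which $M$ halts from the counter values $(n,0)$ is
$\Sigma^0_1$-complete~\cite{M1967}. The next proposition uses the classical
method of accepting invalid computations (cf.~\cite{I1979}). We include the
proof because we need all the nets to have the same transitions. Call a word
over $\{0,1\}$ \emph{balanced} if it is in $(01)^{\otimes}$.

\begin{proposition}[Invalid computations]
\label{prop:net}
There are fixed $Q,\delta,F$ and a computable sequence $(I_n)$ such that the
nets $\cN_n=(Q,\delta,I_n,F)$ have the following properties. If $M$ does not
halt on $n$, then $\cN_n$ accepts every word. If $M$ halts on $n$, then
$\cN_n$ rejects some nonempty balanced word.
\end{proposition}
\begin{proof}
Each transition of $M$ increments a counter, decrements it, or asserts that it
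is zero. We first let the net read sequences of such transitions, and make it
accept exactly those that are not halting runs from $(n,0)$. One branch of the
net ignores its counter and accepts the sequences that are not paths from the
initial to the halting state. Any other invalid sequence has a first faulty
step: for some $i\in\{1,2\}$, it decrements counter $i$ at value zero, or
asserts that counter $i$ is zero at a positive value. There is one branch for
each $i$ and each kind of fault. It guesses the faulty step and leaves its
counter unchanged from there on.

For a faulty decrement, the branch starts with the initial value of counter
$i$ and follows that counter exactly. Acceptance at zero confirms the fault.
For a faulty assertion, it may start with any smaller value and may skip
increments, but it performs all decrements. Its state records whether at least
one unit has been dropped in either way, and it accepts only if so. Acceptance
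then implies that the true value is positive. Conversely, if the true value is
positive at the first faulty step, view the counter as a stack and drop the
units that are still on it at that step. This yields an accepting run. Only
the initial configurations depend on $n$.

Finally, write the $j$-th transition of $M$ as $0^j1^j$. This is a finite
prefix code, so the net can decode it in its states. One more branch accepts
all words that are not concatenations of these code words. The code of a
halting run is nonempty and balanced. \qed
\end{proof}

We simulate $\cN_n$ by tilings, first over a larger alphabet of
\emph{symbols}. Let $Q=\{q_1,\ldots,q_r\}$.

\begin{definition}[Symbol tiles]
The symbols are $0$, $1$, $\inc$, $\dec$, $\fin$, a filler $\circ$, and
$q^-,q^+$ for $q\in Q$. For $d\in\{0,1\}$, let $S_d$ be the word
\[
d\;\;q_1^-\cdots q_r^-\;\;\dec\;\;\inc\;\;q_1^+\cdots q_r^+\;\;\fin
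\]
with a filler inserted between any two consecutive symbols. There are five
kinds of tiles:
\begin{itemize}
\item for each $(p,d,e,q)\in\delta$, a \defn{step tile}, obtained from $S_d$
by deleting the fillers, $p^-$ and $q^+$, and also deleting $\inc$ if $e=1$
and $\dec$ if $e=-1$;
\item the \defn{link tiles} $q^+q^-$ for $q\in Q$;
\item the \defn{counter tile} $\inc\;\dec$;
\item the \defn{filler tile} $\circ$;
\item the \defn{boundary tiles} $p^-\,\dec^{\,h}\,q^+$ for $(p,h)\in I_n$ and
$q\in F$.
\end{itemize}
\end{definition}

A step tile thus covers all of $S_d$ except the fillers and a record of the
transition taken. The other tiles check that these records fit together.

\begin{proposition}[Simulation]
\label{prop:simulate}
Let $k\geq1$. The net $\cN_n$ accepts $d_1\cdots d_k$ exactly if
$S_{d_1}\cdots S_{d_k}$ has a tiling by symbol tiles that uses at most one
boundary tile. Every such tiling uses exactly one.
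\end{proposition}
\begin{proof}
Take an accepting run with transitions $(p_{i-1},d_i,e_i,p_i)$ and initial
counter value $h$. In $S_{d_i}$, use the filler tiles and the step tile of the
$i$-th transition. What remains of $S_{d_i}$ is $p_{i-1}^-$, then $\inc$ or
$\dec$ if $e_i\ne0$, and then $p_i^+$. For $i<k$, link $p_i^+$ to the $p_i^-$
that remains in $S_{d_{i+1}}$. Viewing the counter as a stack, pair each
remaining $\inc$ with the $\dec$ that removes its unit. Exactly $h$
occurrences of $\dec$ are left, and they form a boundary tile with $p_0^-$ and
$p_k^+$.

Conversely, take a tiling with at most one boundary tile. Digits and $\fin$
occur only in step tiles, and each step tile begins with its only digit and
ends with its only $\fin$. In $S_{d_1}\cdots S_{d_k}$, digits and $\fin$
alternate. By induction from the left, the $i$-th $\fin$ is in the tile of the
$i$-th digit. So $S_{d_i}$ contains exactly one step tile, say that of
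$(p'_i,d_i,e_i,p_i)$. The state symbols outside the step tiles read
\[
(p'_1)^-\;p_1^+\;(p'_2)^-\;p_2^+\cdots(p'_k)^-\;p_k^+ .
\]
Neither the first nor the last of them can be in a link tile. Hence there is a
boundary tile, and it is $(p'_1)^-\dec^{\,h}p_k^+$ with $(p'_1,h)\in I_n$ and
$p_k\in F$. The other state symbols are in link tiles and have alternating
signs. By induction from the left again, $p_i^+$ is linked to $(p'_{i+1})^-$,
so $p_i=p'_{i+1}$. Outside the step tiles, every $\inc$ is paired with a later
$\dec$, and all but $h$ occurrences of $\dec$ are paired with an earlier
$\inc$. Thus $h+e_1+\cdots+e_i$ is non-negative for all $i$ and is zero for
$i=k$. The transitions form an accepting run. \qed
\end{proof}

It remains to pass to two letters and to allow arbitrary interleavings. Assign
to the symbols $\sigma$ distinct codewords $c(\sigma)$ of a common length $L$,
and extend $c$ to words by concatenation.

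\begin{definition}[The word $t$ and the sets $Y_n$]
\label{def:instance}
For $d\in\{0,1\}$, the \defn{block} $B_d$ is the prime that
Proposition~\ref{prop:weave} weaves from the middles of the codewords of the
symbols of $S_d$, in order. Put $t=B_0B_1$. A \defn{collision tile} is a word
in $t\shuf t$ that has a prime factor longer than a block. Let $T$ consist of
the collision tiles and the images under $c$ of the step, link, counter and
filler tiles. Let $Z_n$ consist of the images of the boundary tiles. Finally,
\[
Y_n=T\;\cup\;\{\tb\}\;\cup\;(\tb\shuf Z_n).
\]
\end{definition}

The two blocks have the same length. The words $B_0$, $B_1$, $t$ and the
finite set $T$ do not depend on $n$. All words in $T\cup Z_n$ are nonempty
Dyck words, so they begin with $\ta$.

\begin{proposition}[Correctness]
\label{prop:correct}
\begin{enumerate}
\item If $M$ does not halt on $n$, then $\tb\shuf w\subseteq Y_n^{\otimes}$
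for every $w$ in $\{B_0,B_1\}^*\cup t^{\otimes}$.
\item If $M$ halts on $n$, then $\tb w\notin Y_n^{\otimes}$ for some $w$ in
$\{B_0,B_1\}^*\cap t^{\otimes}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $M$ does not halt, and first let $w=B_{d_1}\cdots B_{d_k}$. If
$k=0$, use the tile $\tb$. Otherwise, Propositions~\ref{prop:net}
and~\ref{prop:simulate} give a tiling of $S_{d_1}\cdots S_{d_k}$ with one
boundary tile. Replace each symbol by its codeword in the tiling of the block
from Proposition~\ref{prop:weave}. Two symbols of one tile lie in different
blocks or are separated by a filler, so the first codeword ends before the
second begins. We obtain a tiling of $w$ by words of $T$ and one word of
$Z_n$. The extra $\tb$, wherever it stands, joins the latter.

Now let $w\in t^{\otimes}$, and fix a tiling of $w$ by copies of $t$. The
\emph{span} of a block of such a copy is the interval from its first to its
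last position in $w$. Two copies \emph{collide} if the span of a block of one
meets the span of a block of the other. Consider the subword formed by two
colliding copies. Its height is positive from the first position of the two
spans until just before their last position. Both blocks therefore lie in one
of its prime factors, and the subword is a collision tile. Remove colliding
pairs, one at a time, as collision tiles. When no such pair is left, the
remaining blocks have disjoint spans. They spell a word in $\{B_0,B_1\}^*$,
and the previous case applies.

Suppose instead that $M$ halts. Let $d_1\cdots d_k$ be a nonempty balanced
word rejected by $\cN_n$, and put $w=B_{d_1}\cdots B_{d_k}$. Then
$w\in t^{\otimes}$. Assume that $\tb w$ has a tiling by $Y_n$. The word
$\tb w$ has height $-1$, the words in $T$ have height $0$, and the other words
in $Y_n$ have height $-1$. So exactly one tile is not in $T$. That tile
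contains the first letter of $\tb w$, and hence it is $\tb$ or $\tb z$ with
$z\in Z_n$. Thus $w$ is tiled by words of $T$ and at most one word of $Z_n$.

The prime factors of $w$ are its blocks. By Proposition~\ref{prop:confine}, no
collision tile is used, and every codeword of every tile lies within one
block. By Proposition~\ref{prop:weave}, the middles of these codewords are the
middles from which the blocks were woven. Replacing each codeword by its
symbol, at the place of its middle, gives a tiling of $S_{d_1}\cdots S_{d_k}$
with at most one boundary tile. By Proposition~\ref{prop:simulate}, $\cN_n$
accepts $d_1\cdots d_k$, a contradiction. \qed
\end{proof}

\begin{theorem}[Iterated shuffle inclusion]
\label{thm:words}
There is a word $t$ over $\{\ta,\tb\}$ such that it is $\Pi^0_1$-complete to
decide, given a finite set $Y$ of words over $\{\ta,\tb\}$, whether
$\tb\shuf t^{\otimes}\subseteq Y^{\otimes}$. The same holds for
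$\tb\,t^{\otimes}\subseteq Y^{\otimes}$.
\end{theorem}
\begin{proof}
Counterexamples can be enumerated. The set $Y_n$ is computable from $n$, and
by Proposition~\ref{prop:correct} either inclusion holds for $Y_n$ exactly if
$M$ does not halt on $n$. \qed
\end{proof}

SHUF expressions~\cite[Definition~7]{FPSV2017} are built from words by union,
shuffle and iterated shuffle. They have no Kleene star and no concatenation of
subexpressions. As an inclusion can be written as an equation using union, we
obtain:

\begin{corollary}
Equivalence of SHUF expressions over two letters is undecidable, even if
iterated shuffle is applied only to finite sets.
\end{corollary}

\section{Concurrently iterated specifications}
\label{sec:concurrent}

We now return to partial strings. Write coherence turns concurrent composition
into interleaving, and (C2) supplies the extra letter of
Theorem~\ref{thm:words}. Let $f$ be a memory location, and read the letters as
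\[
\ta=\text{`}r:=[f]_{\mathsf{acquire}}\text{'},\qquad
\tb=\text{`}[f]_{\mathsf{release}}:=1\text{'}.
\]
Acquires need not be ordered among themselves, so a consistent partial string
over these labels need not be a string. The following definition allows for
this.

\begin{definition}[Relaxed word]
For a word $y$ over $\{\ta,\tb\}$, the partial string $\langle y\rangle$ has
the positions of $y$ as events. It has $i\prec j$ exactly if $i<j$ and some
position in the closed interval $[i,j]$ carries $\tb$.
\end{definition}

In other words, each maximal run of $\ta$'s is made concurrent.

\begin{proposition}[Transfer]
\label{prop:transfer}
Let $Y$ be a finite nonempty set of nonempty words over $\{\ta,\tb\}$, and let
$\cY=\down\{\langle y\rangle\mid y\in Y\}$. Let $x$ be a consistent partial
string over $\{\ta,\tb\}$, and let the word $w$ be a linearization of $x$.
Then $x\in\cY^{\parallel}$ exactly if $w\in Y^{\otimes}$.
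\end{proposition}
\begin{proof}
If $x\in\cY^{\parallel}$, then $w\in\cY^{\parallel}$ by downward closure. The
only word that refines $\langle y\rangle$ is $y$, so $w\in Y^{\otimes}$.
Conversely, take a tiling of $w$ by $Y$, and let $i\prec j$ in
$\langle y\rangle$ for a tile $y$. Then $i$ precedes $j$ in $w$, and there is
a release $s$ between them, possibly equal to one of them. By (C1), $s$ is
comparable in $x$ with both, so $i\preceq_x s\preceq_x j$. Hence the part of
$x$ on the positions of $y$ refines $\langle y\rangle$. \qed
\end{proof}

\begin{theorem}[No computable reduction]
\label{thm:undecidable}
Let $\cX_1=\down\{\tb,t\}$ and $\cX_2=\down\{\tb,B_0,B_1\}$, with the fixed
strings of Definition~\ref{def:instance}. Given an elementary program $\cY$
over the labels $\ta$ and $\tb$, each of the problems
\[
\cX_1^{\parallel}\refc\cY^{\parallel}
\qquad\text{and}\qquad
\cX_2^{;}\refc\cY^{\parallel}
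\]
is $\Pi^0_1$-complete. In neither case is the depth of the failing instances
bounded by a computable function of $\cY$.
\end{theorem}
\begin{proof}
Take $\cY=\down\{\langle y\rangle\mid y\in Y_n\}$. Suppose that $M$ does not
halt on $n$. Let $x$ be a nonempty consistent member of $\cX_1^{\parallel}$ or
$\cX_2^{;}$, and let $w$ be a linearization of $x$. By (C2), $w$ begins with
$\tb$. Since $t$, $B_0$ and $B_1$ begin with $\ta$, the generator $\tb$ is
used at least once. Cover all but one of its uses with the tile $\tb$. The
rest of $w$ is in $\tb\shuf t^{\otimes}$ or in $\tb\shuf\{B_0,B_1\}^*$. So
$w\in Y_n^{\otimes}$ by Proposition~\ref{prop:correct}, and
$x\in\cY^{\parallel}$ by Proposition~\ref{prop:transfer}.

Suppose that $M$ halts on $n$, and take the word $\tb w$ from the second part
of Proposition~\ref{prop:correct}. It is a string that begins with a release,
so it is consistent. It belongs to both $\cX_1^{\parallel}$ and $\cX_2^{;}$.
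By Proposition~\ref{prop:transfer}, it is not in $\cY^{\parallel}$.

Membership in $\Pi^0_1$ and the consequence for the depth were noted in
Section~\ref{sec:model}. \qed
\end{proof}

\begin{remark}
The program $\cX_1$ has two labels and two generators, both of them strings.
With only one label, $\cX^{\parallel}\refc\cY^{\parallel}$ is decidable:
either Proposition~\ref{prop:survives} applies, or the label is an acquire and
no nonempty execution is consistent. The same alternative holds if $\cX$ is
generated by a single string. For suppose that an acquire $l$ of this string
violates (C2), and consider a minimal copy of $l$ in a nonempty member of
$\cX^{\parallel}$. Every release on its location lies above some copy of $l$,
so none lies below the minimal one.
\end{remark}

Theorem~\ref{thm:undecidable} depends on (C2), that is, on $\rf$ being total.
Horn and Kroening also mention the option of initializing every location. Then
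(C2) holds automatically, and the proof of Proposition~\ref{prop:survives}
goes through. But this protection is easily lost. If $f$ is initially zero and
$\ta$ is read as ``acquire $f$ and assume that it is one'', then (C2) is
precisely that assumption. So Theorem~\ref{thm:undecidable} applies to threads
that wait for a flag which is never reset. Moreover, loads can be avoided
altogether if one store is placed outside the iteration.

\begin{theorem}[Write coherence suffices]
\label{thm:write-only}
Read $\ta$ and $\tb$ as releases of $0$ and $1$ to one location, and let
$\Join$ be $;$ or $\parallel$. Given an elementary program $\cY$ generated by
strings over these labels, it is $\Pi^0_1$-complete to decide whether
$\down\{\tb\}\Join(\down\{t\})^{\parallel}\refc\cY^{\parallel}$.
\end{theorem}
\begin{proof}
Over these labels, the consistent partial strings are exactly the strings.
Those on the left form the set $\tb\,t^{\otimes}$ or $\tb\shuf t^{\otimes}$,
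and those in $(\down Y)^{\parallel}$ form $Y^{\otimes}$. Now apply
Theorem~\ref{thm:words}. \qed
\end{proof}

\section{Sequentially iterated specifications}
\label{sec:sequential}

Both problems with $\cY^{;}$ on the right are decidable. We start with
$\cX^{\parallel}\refc\cY^{;}$, which asks whether every consistent execution
of any number of threads is a sequence of steps from $\cY$.

We use reachability in vector addition systems with states (VASS) in the
following form. A VASS is a finite automaton with counters over
$\mathbb{N}_0$. Each transition increments one counter, decrements one, or
changes none. Given distinct source and target states, the question is whether
some run leads from one to the other with all counters zero at both ends. This
problem is Ackermann-complete; the upper bound is due to Leroux and
Schmitz~\cite{LS2019}, and the lower bound to Czerwi\'nski and
Orlikowski~\cite{CO2021} and Leroux~\cite{L2021}. The class of Ackermannian
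problems is closed under complement and primitive recursive reductions, and
its complete problems are not primitive recursive~\cite{S2016}.

\begin{proposition}[Reduction to reachability]
\label{prop:ack-upper}
For elementary $\cX$ and $\cY$, the problem $\cX^{\parallel}\refc\cY^{;}$
reduces in elementary time to VASS non-reachability.
\end{proposition}
\begin{proof}
Call a generator of $\cX$ \emph{live} if some consistent $x$ has a partition
into refinements of generators in which that generator is used. Given such an
$x$, keep one part that uses the generator and, for each location, the part
that holds the least release on it, if there is one. The result is still
consistent. So liveness has witnesses of polynomial size and can be decided by
enumeration. Discarding the other generators does not change
$\cX^{\parallel}\cap\cC$. If none is live, the refinement holds. Otherwise,
let $z$ be the sequential composition of one witness for each live generator.
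It is consistent, and it has a release on every location that a live generator
acquires.

Suppose that live generators have linearizations $u\,e\,v$ and $u'e'v'$,
possibly the same, where the labels of the events $e$ and $e'$ do not
conflict. With powers taken sequentially, consider
\[
z\;;\;u'\;;\;u^k\;;\;(e'\parallel e^k)\;;\;v'\;;\;v^k .
\]
This is a consistent member of $\cX^{\parallel}$ in which $e'$ is incomparable
with $k$ events. For large $k$ it violates~\eqref{eq:width}, so the refinement
fails.

In the remaining case, every label of a live generator conflicts with itself
and with all the others. So all these labels are releases on one location. Let
$X$ and $Y$ be the sets of linearizations of the live generators of $\cX$ and
of the generators of $\cY$. The refinement now says that
$X^{\otimes}\subseteq Y^*$. A VASS recognizes $X^{\otimes}$ by keeping, for
each proper nonempty prefix of a word in $X$, the number of tiles that have
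reached this prefix. Take its product with a deterministic automaton for the
complement of $Y^*$. \qed
\end{proof}

For the lower bound, $Y^*$ has to contain every word that deviates from a
prescribed pattern, whatever follows the deviation. The idea of making such
words irrevocably accepted by the star of a finite set appears in the work of
Mika and Szyku{\l}a~\cite{MS2021}.

\begin{proposition}[Reduction from reachability]
\label{prop:ack-lower}
Given a VASS, one can compute in polynomial time finite sets $X,Y$ of words
over $\{\ta,\tb\}$ such that $X^{\otimes}\subseteq Y^*$ exactly if the target
is unreachable.
\end{proposition}
\begin{proof}
The symbols are now the transitions of the VASS and two markers $\#$ and $\$$.
Let $P$ consist of the word $\#\$$, each transition that changes no counter,
and each word $\tau\tau'$ where $\tau$ increments a counter and $\tau'$
decrements the same counter. Call a word of symbols \emph{valid} if each pair
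of adjacent symbols is of one of three kinds: $\#\tau$ where $\tau$ leaves the
source, $\tau\tau'$ where $\tau'$ leaves the state that $\tau$ enters, or
$\tau\$$ where $\tau$ enters the target.

A valid word in $P^{\otimes}$ that contains $\$$ also contains $\#$. It is
therefore $\#\rho\$$ for a path $\rho$ from source to target. For such a path,
$\#\rho\$\in P^{\otimes}$ says that increments can be matched one-to-one with
later decrements of the same counter, with none left over. So the target is
reachable exactly if $P^{\otimes}$ has a valid word that contains $\$$.

Assign to the symbols distinct primes $c(\sigma)$ of a common length $L$, and
let $X=c(P)$. By Proposition~\ref{prop:confine}, $c(v)\in X^{\otimes}$ exactly
if $v\in P^{\otimes}$. Let $V$ be the set of all prefixes of words $c(v)$ with
$v$ valid. Let $U$ be the set of words of length at most $2L$ that are not in
$V$ but whose proper prefixes all are. The set $U$ has polynomial size. Define
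\[
Y=\{c(\sigma)\mid\sigma\neq\$\}\;\cup\;\{\ta^L\}\;\cup\;
\{u\,\ta^i\mid u\in U\cup\{\tb\},\ 0\leq i<L\}.
\]
It suffices to show that a word $w\in X^{\otimes}$ lies outside $Y^*$ exactly
if $w=c(v)$ for a valid $v$ that contains $\$$.

Let $w$ have this form. The only words in $Y\cap V$ are the $c(\sigma)$ with
$\sigma\ne\$$, and every suffix of $v$ is valid. A factorization of $w$ over
$Y$ must therefore proceed one symbol at a time, and it cannot pass $\$$.

Let $w$ not have this form. Its length is a multiple of $L$. If $w\in V$, then
$w=c(v)$ for a valid $v$ without $\$$, and so $w\in Y^*$. Otherwise, write the
shortest prefix of $w$ outside $V$ as $c(v)u'$, with $v$ valid and
$1\le|u'|\le L$. If $v$ is empty, then $u'\in U$. If $v=v_0\sigma$, then
$c(\sigma)u'\in U$, because validity depends only on adjacent symbols; and
$v_0$ contains no $\$$, because $\$$ has no valid successor. In both cases
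$w=y\,u\,w'$ with $y\in Y^*$ and $u\in U$. Cut $u\,w'$ before every $\tb$ of
$w'$. Each piece is $u\ta^j$ or $\tb\ta^j$ for some $j$, and hence a word of
$Y$ followed by a power of $\ta^L$. So $w\in Y^*$. \qed
\end{proof}

\begin{theorem}[Concurrent against sequential iteration]
\label{thm:ackermann}
For elementary programs, $\cX^{\parallel}\refc\cY^{;}$ is Ackermann-complete,
even if all generators are strings of releases on one location. The depth of
the failing instances has a computable bound in the size of the instance, but
no primitive recursive one.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:ack-upper} and~\ref{prop:ack-lower}, reading
$\ta$ and $\tb$ as in Theorem~\ref{thm:write-only}. Since the problem is
decidable, the greatest depth among the failing instances of a given size can
be computed. A primitive recursive bound would give a primitive recursive
decision procedure. \qed
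\end{proof}

When both iterations are sequential, a finite amount of information about the
past is enough. The lower bound below stores the state of an automaton as the
position of a cut in a run of padding letters, as in~\cite{MS2021}.

\begin{theorem}[Sequential iteration]
\label{thm:pspace}
For elementary programs, $\cX^{;}\refc\cY^{;}$ is PSPACE-complete. The
greatest depth of a failing instance of size at most $N$ is
$2^{N^{\Theta(1)}}$.
\end{theorem}
\begin{proof}
Let $\ell$ be the size of the largest generator of $\cY$. We guess a
counterexample $x_1;x_2;\ldots$ with $x_i\in\cX$, one factor at a time. For
the part $x$ guessed so far, we store the set of released locations, which
suffices to check that the next factor preserves consistency. We also store
\[
S(x)=\{z\mid |z|<\ell\text{ and }x=y;z\text{ for some }y\in\cY^{;}\}.
\]
A partial string has at most one sequential suffix of each size, so $S(x)$ has
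at most $\ell$ members. Also, $x\in\cY^{;}$ exactly if $S(x)$ contains the
empty partial string.

We claim that $z'\in S(x;x')$ exactly if $|z'|<\ell$ and $z;x'=y';z'$ for some
$z\in S(x)$ and $y'\in\cY^{;}$. The condition is clearly sufficient. For
necessity, let $x;x'=y_1;\ldots;y_k;z'$ with $y_i\in\cY$, and take the largest
$j$ such that $y_1;\ldots;y_j$ has at most $|x|$ events. Sequential prefixes
of a partial string are nested, so $x=y_1;\ldots;y_j;z$. Here $z$ is a proper
prefix of $y_{j+1}$ or, if $j=k$, a prefix of $z'$. Thus $z\in S(x)$ and
$z;x'=y_{j+1};\ldots;y_k;z'$, as claimed. The stored information can therefore
be updated in polynomial space, and Savitch's theorem gives membership in
PSPACE. The information never repeats along a counterexample with the fewest
factors, so the depth is at most $2^{N^{O(1)}}$.

For the lower bounds, take a nondeterministic finite automaton over $\{0,1\}$
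with states $1,\ldots,r$ and initial state $1$. Let $\ta$ be an acquire and
$\tb$ a release on one location, and let $0$ and $1$ label non-synchronizing
stores. The generators of $\cX$ are the strings $\tb$, $\ta^r0$ and $\ta^r1$.
The generators of $\cY$ are the strings
\begin{itemize}
\item $\tb$ and $\tb\ta$,
\item $\ta^{r-p}\,d\,\ta^q$ for each transition $(p,d,q)$,
\item $\ta^{r-p}\,d$ for each transition $(p,d,q)$ with $q$ accepting.
\end{itemize}
By (C2), the consistent members of $\cX^{;}$ are the concatenations of
segments $\tb\,\ta^rd_1\cdots\ta^rd_k$ with $k\geq0$. In a generator of $\cY$,
the letter $\tb$ can only come first, so segments are factorized
independently. A segment with $k=0$ is a generator. Let $k\geq1$. No generator
has $r$ letters $\ta$ before its digit, and the segment ends in a digit. So a
factorization begins with $\tb\ta$, continues with generators of the second
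kind, and ends with one of the third kind. A factor that ends in $\ta^q$ must
be followed by one for a transition out of $q$. Factorizations thus correspond
to accepting runs on $d_1\cdots d_k$.

Hence the refinement holds exactly if the automaton accepts every nonempty
word, which is PSPACE-hard to decide~\cite{MS1972}. Otherwise, the depth
exceeds the length of the shortest rejected nonempty word. This length can be
exponential in $r$~\cite{EKSW2005}, and $N$ is polynomial in $r$. \qed
\end{proof}

\section{Concluding remarks}

We have determined how far the least fixed point reduction of Horn and
Kroening extends to their relaxed sequential consistency. It survives when no
iteration needs another one to supply a release. In general, one iteration has
to be replaced by exponentially many in the sequential case, and no computable
number is enough in the concurrent case. The obstacle does not depend on how
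executions are encoded for a solver, and it is present for one fixed program
without sequential loops.

That program is large, since $t$ has a position for every state of a net
derived from a universal machine. It would be interesting to find the shortest
word that can replace it in Theorem~\ref{thm:words}. We also leave open
whether $\cX^{\parallel}\refc\cY^{\parallel}$ can be undecidable for a fixed
specification $\cY$.

\end{document}
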